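\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\title{\bf Sharp characterizations of the weighted center of imputations value by player replacements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shan and Kang proved that, with infinitely many potential players, efficiency and $\alpha$-subgame sum-order preservation characterize the weighted center of imputations (CIS) value. For $n$-player games, we retain only the equality case of their axiom, and only the comparisons in which exactly $d$ players are replaced, where $1\le d\le n-1$. We show that any single $d$ suffices, and we find the exact number of potential players required. It is $2n-1$ if $d=1$. For $d\ge2$ it is $n+d$, except that one more player is needed if $d=n-1$, or if $d=n-2$ and $n$ is odd. Combining several values of $d$ never improves on the best of their thresholds. These results hold on all games, on nonnegative superadditive games, and on nonnegative convex games. On the class of all games, analogous axioms characterize the ENSC and Shapley values with the same thresholds. Finally, for an infinite universe, we characterize the family of weighted CIS values by five independent axioms that do not mention the weights.

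\medskip
\noindent{\bf Keywords:} TU-game, weighted CIS value, order preservation, finite universe, axiomatization

\noindent{\bf AMS subject classification:} 91A12
\end{abstract}

\section{Introduction}

A cooperative game with transferable utility (TU-game) assigns a worth $v(S)$ to each coalition $S$ of a finite player set $N$. Under the center of imputations (CIS) value of Driessen and Funaki \cite{DF}, players keep their stand-alone worths and share the rest of $v(N)$ equally. In the weighted version of Hou et al.\ \cite{Hou}, player $i$ keeps only a fraction $\alpha_i\in[0,1]$:
\begin{equation}\label{eq:cis}
CIS^\alpha_i(N,v)=\alpha_iv(\{i\})+\frac1{|N|}\Bigl(v(N)-\sum_{j\in N}\alpha_jv(\{j\})\Bigr).
\end{equation}
Zero weights give equal division and unit weights give the CIS value.

Navarro \cite{Nav} and Lowing, Nakada, and Navarro \cite{LNN} characterized these two extreme cases by comparing a player's payoffs in subgames of equal size. Shan and Kang \cite[Theorem 3.4]{SK} extended both results to arbitrary weights under a weaker axiom. It says that the common members of two equally large coalitions receive, in total, at least as much in the coalition with the weakly larger $\alpha$-adjusted worth. Their theorem is the closest predecessor of ours. It assumes an infinite universe of players and the class of all games, and its axiom covers every size of overlap. For an $n$-player game, its proof brings in $n-1$ outsiders and uses ties of two kinds, in which one player or $n-1$ players are replaced.

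In this paper we determine which comparisons, and how many outsiders, are needed. For $1\le d\le n-1$ and $\emptyset\ne D\subseteq\{1,\dots,n-1\}$, put
\begin{equation}\label{eq:tau}
\tau(n,d)=\begin{cases}
n-1&\text{if } d=1,\\
d+1&\text{if } d\ge2 \text{ and } d=n-1,\\
d+1&\text{if } d\ge2,\ d=n-2 \text{ and $n$ is odd},\\
d&\text{otherwise},
\end{cases}
\qquad \tau(n,D)=\min_{d\in D}\tau(n,d).
\end{equation}

First, we impose the axiom only for ties, and only when the number of replaced players lies in $D$. Our main result, Theorem~\ref{thm:main}, states that this condition and efficiency determine the weighted CIS value on $n$-player games if and only if the universe has at least $n+\tau(n,D)$ players. So in an infinite universe any one replacement size is enough. For $n\ge4$, two-player replacements and two outsiders are enough, however large $n$ is. The theorem also holds within the nonnegative superadditive games and within the nonnegative convex games.

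Second, Shan and Kang suggest looking for weak order-preservation conditions for the equal allocation of non-separable contributions (ENSC) value and the Shapley value. Theorem~\ref{thm:other} characterizes both on the class of all games. It uses efficiency and a condition on ties and total payoffs, and the exact threshold is again $n+\tau(n,D)$.

Finally, we remove the weights from the axioms. For every $\alpha$, the axiom of Shan and Kang prevents the common members' comparisons from cycling among three coalitions of equal size. Theorem~\ref{thm:free} describes the efficient values with the equal surplus increment property that avoid such cycles at a size $n\ge3$, given two outsiders. For an infinite universe, this leads to a characterization of the whole family \eqref{eq:cis} in Theorem~\ref{thm:family}. Deriving the form of a sharing rule from the absence of cycles is an idea from coalition formation; see Pycia \cite{Pyc} and Gallo and Inarra \cite{GI}. There the cycles consist of individual preferences. Here only group totals are compared, and payoffs may depend on the entire subgame.

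Section~\ref{sec:prel} fixes the notation and the axioms, Section~\ref{sec:ax} contains the results and their proofs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

The universe $U$ of potential players may be finite or infinite. A \emph{game} $(N,v)$ consists of a nonempty finite set $N\subseteq U$ and a function $v:2^N\to\R$ with $v(\emptyset)=0$. It is \emph{convex} if $v(S\cup T)+v(S\cap T)\ge v(S)+v(T)$ for all $S,T\subseteq N$, and \emph{superadditive} if this holds for disjoint $S,T$. We write $\G$ for the class of all games, $\G^{s}_+$ for the nonnegative superadditive games, and $\G^{c}_+$ for the nonnegative convex games. Each class is closed under taking subgames.

A \emph{value} $\psi$ on one of these classes selects a vector $\psi(N,v)\in\R^N$ for each game in the class. We abbreviate $\psi(S,v|_S)$ to $\psi(S,v)$, and set $\psi_P=\sum_{i\in P}\psi_i$ and $y(P)=\sum_{i\in P}y_i$. We also write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. An \emph{$n$-set} is a set of $n$ players. The \emph{distance} between $n$-sets $S$ and $T$ is $|S\setminus T|$, the number of players replaced. Throughout, $2\le n\le|U|$ and $\emptyset\neq D\subseteq\{1,\dots,n-1\}$.

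For $\alpha\in[0,1]^U$, let $v^\alpha(S)=v(S)-\sum_{j\in S}\alpha_jv(\{j\})$. Then
\begin{equation}\label{eq:diff}
CIS^\alpha_i(S,v)-CIS^\alpha_i(T,v)=\frac{v^\alpha(S)}{|S|}-\frac{v^\alpha(T)}{|T|}\qquad\text{for all } i\in S\cap T.
\end{equation}
With $SC_i(S,v)=v(S)-v(S-i)$ and $NSC(S,v)=v(S)-\sum_{j\in S}SC_j(S,v)$, the ENSC value is
\[
ENSC_i(S,v)=SC_i(S,v)+NSC(S,v)/|S|.
\]
With the Harsanyi dividends $\Delta_v(R)=\sum_{Q\subseteq R}(-1)^{|R|-|Q|}v(Q)$, the Shapley value is
\[
Sh_i(S,v)=\sum_{R\subseteq S,\ i\in R}\Delta_v(R)/|R|.
\]

In the axioms below, $(N,v)$ ranges over the domain of $\psi$, the coalitions $S,T$ are subsets of $N$, and $P=S\cap T$.

\medskip
{\bf Efficiency}, {\bf E}. $\psi_N(N,v)=v(N)$.

{\bf $\alpha$-Subgame Sum-Order Preservation}, {\bf $\alpha$-SSOP} \cite{SK}. If $|S|=|T|$, $P\neq\emptyset$ and $v^\alpha(S)\ge v^\alpha(T)$, then $\psi_P(S,v)\ge\psi_P(T,v)$.

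{\bf $\alpha$-Sum Indifference}, {\bf $\alpha$-SI}$(n,D)$. If $S,T$ are $n$-sets whose distance lies in $D$, and $v^\alpha(S)=v^\alpha(T)$, then $\psi_P(S,v)=\psi_P(T,v)$.

\medskip
Applying {\bf $\alpha$-SSOP} in both directions gives {\bf $\alpha$-SI}$(n,D)$ for all $n$ and $D$. The next two axioms use other notions of a tie.

\medskip
{\bf Sum Indifference for Separable Contributions}, {\bf SISC}$(n,D)$. If $S,T$ are $n$-sets whose distance lies in $D$, $NSC(S,v)=NSC(T,v)$, and $SC_i(S,v)=SC_i(T,v)$ for every $i\in P$, then $\psi_P(S,v)=\psi_P(T,v)$.

{\bf Sum Indifference for Dividends}, {\bf SID}$(n,D)$. If $S,T$ are $n$-sets whose distance lies in $D$, and
\[
\sum_{R\subseteq S,\ i\in R}\frac{\Delta_v(R)}{|R|}=\sum_{R\subseteq T,\ i\in R}\frac{\Delta_v(R)}{|R|}\qquad\text{for every } i\in P,
\]
then $\psi_P(S,v)=\psi_P(T,v)$.

\medskip
The remaining axioms are used on $\G$ in Section~\ref{sec:free}. Given a game, write $S\succ T$ if $P\ne\emptyset$ and $\psi_P(S,v)>\psi_P(T,v)$.

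\medskip
{\bf No Three-Cycles}, {\bf NC}. No game has coalitions with $S\succ T\succ R\succ S$. The weaker axiom {\bf NC}$(n)$ excludes such cycles only among $n$-sets.

{\bf Equal Surplus Increment}, {\bf ESI} \cite{CL,SK}. If $v(N)$ changes by $t\in\R$ and all other worths stay fixed, then every $\psi_i(N,v)$ changes by $t/|N|$.

{\bf Homogeneity}, {\bf H}. $\psi(N,\lambda v)=\lambda\psi(N,v)$ for all $\lambda\in\R$.

{\bf Sole Producer Bounds}, {\bf SPB}. Let $u_i(S)=1$ if $i\in S$ and $u_i(S)=0$ otherwise. Then $0\le\psi_j(N,u_i)\le\psi_i(N,u_i)$ for all distinct $i,j\in N$.

\medskip
Under {\bf $\alpha$-SSOP}, the relation $S\succ T$ between $n$-sets forces $v^\alpha(S)>v^\alpha(T)$. Hence {\bf $\alpha$-SSOP} implies {\bf NC}$(n)$, whatever the weights.

\section{Axiomatizations}\label{sec:ax}

All the characterizations rest on one system of linear equations, which we solve first.

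\subsection{Characterization by Efficiency and $\alpha$-Sum Indifference}

Let $W$ be a set of $n+k$ players, $k\ge0$. A \emph{table} $r$ on $W$ assigns a vector $r(S)\in\R^S$ to each $n$-set $S\subseteq W$. Write $r_P(S)=\sum_{i\in P}r_i(S)$. The table is \emph{zero-sum} if $r_S(S)=0$ for all $S$. It is \emph{$d$-balanced} if
\[
r_{S\cap T}(S)=r_{S\cap T}(T)\qquad\text{whenever } |S\setminus T|=d.
\]
A permutation $\pi$ of $W$ acts on tables by $(\pi r)_{\pi(i)}(\pi S)=r_i(S)$, and it preserves both properties. The following lemma is an elementary form of the antisymmetrization used in the representation theory of symmetric groups.

\begin{lemma}\label{lem:normal}
Let $L$ be a nonzero linear space of tables that is invariant under permutations. Then there are a nonzero $r\in L$ and disjoint pairs $\{a_1,b_1\},\dots,\{a_q,b_q\}$ in $W$, with $q\ge0$, such that each transposition $(a_\ell\,b_\ell)$ sends $r$ to $-r$, and each permutation of the set $Z$ of unpaired players fixes $r$.
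\end{lemma}

\begin{proof}
Choose a nonzero $r\in L$ and pairs with the first property so that $q$ is as large as possible. Suppose that a transposition $\theta$ of two members of $Z$ does not fix $r$. Then $r-\theta r$ is a nonzero element of $L$. It changes sign under $\theta$, and also under each $(a_\ell\,b_\ell)$, since these commute with $\theta$. This contradicts the choice of $q$.
\end{proof}

We call such a table \emph{normal}. An $n$-set is \emph{split} if it has exactly one member of each pair. It is \emph{$\ell$-doubled} if it contains pair $\ell$ and exactly one member of each other pair. For a set $S$ of either kind, let $\varepsilon(S)=(-1)^s$, where $s$ counts the indices $m$ with $b_m\in S$ and $a_m\notin S$. A normal table is described by constants $x_\ell,z,c_\ell$ as follows.
\begin{itemize}
\item[(N1)] If $S$ is disjoint from some pair or contains two pairs, then $r(S)=0$.
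\item[(N2)] If $S$ is split, its member from pair $\ell$ gets $\varepsilon(S)x_\ell$, and each member of $S\cap Z$ gets $\varepsilon(S)z$.
\item[(N3)] If $S$ is $\ell$-doubled, then $a_\ell$ gets $\varepsilon(S)c_\ell$, $b_\ell$ gets $-\varepsilon(S)c_\ell$, and all other members get $0$.
\end{itemize}
Indeed, $r_i(S)=0$ whenever some $(a_\ell\,b_\ell)$ fixes both $S$ and $i$. This gives (N1) and the zeros in (N3). The rest follows by applying these transpositions and permutations of $Z$.

Split sets exist exactly when $q\le\min\{n,k\}$, and doubled sets exactly when $1\le q\le\min\{n-1,k+1\}$. When they exist, $A$ denotes a split set and $A_\ell$ an $\ell$-doubled set, each containing $a_1,\dots,a_q$. For $P\subseteq S$ with $|P|=n-k\ge1$, put
\[
S^P=P\cup(W\setminus S).
\]
This $n$-set meets $S$ exactly in $P$ and is at distance $k$ from $S$.

\begin{proposition}\label{prop:table}
The zero table is the only zero-sum table on $W$ that is $d$-balanced for every $d\in D$ if and only if $k\ge\tau(n,D)$.
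\end{proposition}

The case $D=\{1\}$ amounts to the classical rank theorem for inclusion matrices \cite{Got}, and the function $g$ in \eqref{eq:g} is a standard null design \cite{GJ}. We give direct proofs in all cases.

\begin{proof}
\textbf{Sufficiency.} A table can be restricted to a subset of $W$ containing any given $n$-set. We may therefore assume $D=\{d\}$ and $k=\tau(n,d)$. Suppose that there is a nonzero, zero-sum, $d$-balanced table $r$. By Lemma~\ref{lem:normal} we may take it to be normal. Put $p=n-d$.

\emph{Case 1: $d=1$ and $k=n-1$.} For an $(n-1)$-set $P$, the number $r_i(P+i)=-r_P(P+i)$ does not depend on $i\notin P$. Call it $h(P)$, and choose $P$ with $h(P)\ne0$. Each $(a_\ell\,b_\ell)$ changes the sign of $h$, so $h$ vanishes on sets that contain a pair or are disjoint from a pair. Thus $P$ has exactly one member of each pair, and $q\le n-1$. As $|W\setminus P|=n$, some $i\in Z$ lies outside $P$. In $S=P+i$, each member of $Z$ gets $h(P)$, while each paired member $j$ gets $h(S-j)=0$. Hence $r_S(S)=|S\cap Z|\,h(P)\neq0$, a contradiction.

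\emph{Case 2: $d\ge2$ and $k=d+1$.} We use a simple fact. If a vector has more than $s\ge1$ coordinates and any $s$ of them sum to zero, then it is zero, since exchanging one summand shows that all coordinates are equal.

Let $S,S'$ be at distance one. The set $B=W\setminus(S\cup S')$ has $d$ members. For each $p$-set $P\subseteq S\cap S'$, the set $P\cup B$ is at distance $d$ from both $S$ and $S'$, so
\[
r_P(S)=r_P(P\cup B)=r_P(S').
\]
Since $1\le p<n-1$, the fact gives $r_i(S)=r_i(S')$ for all $i\in S\cap S'$. Any two $n$-sets containing $i$ are linked by single replacements that retain $i$. Hence $r_i(S)=y_i$ for some $y\in\R^W$. Any $n$ coordinates of $y$ sum to zero, so $y=0$, a contradiction.

\emph{Case 3: $k=d$ and $2\le d\le n-2$, with $n$ even if $d=n-2$.} Here $2\le p\le n-2$, and
\begin{equation}\label{eq:bal}
r_P(S)=r_P(S^P)\qquad\text{for every $p$-set } P\subseteq S.
\end{equation}
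Since $r\ne0$, a split or doubled set exists, so $q\le d+1\le n-1$. A split set exists exactly when $q\le d$, and it then has $n-q\ge p$ members in $Z$. We show that all the constants occurring in (N2) and (N3) vanish.

\emph{(a) $q=0$.} The zero-sum condition reads $nz=0$.

\emph{(b) $q=1$.} Take $S=A$ and $P\subseteq A\cap Z$. Then $A^P$ is split and contains $b_1$, so \eqref{eq:bal} gives $pz=-pz$. Thus $z=0$, and $x_1=0$ by the zero-sum condition. Next take $S=A_1$, and let $P$ consist of $a_1$ and $p-1$ members of $Z$. The set $A_1^P$ is split, so $c_1=0$.

\emph{(c) $q=2$.} Take $S=A$ and $P\supseteq\{a_1,a_2\}$. Then $A^P$ contains two pairs, so $x_1+x_2+(p-2)z=0$. The zero-sum condition is $x_1+x_2+(n-2)z=0$. Therefore $z=0$ and $x_1+x_2=0$.

If $P\subseteq A$ contains $a_1$ but not $a_2$, then $A^P$ is $1$-doubled and contains $b_2$. This gives $x_1=-c_1$, and likewise $x_2=-c_2$. Finally take $S=A_1$, and let $P$ consist of $a_1$, $a_2$ and $p-2$ members of $Z$. Then $A_1^P$ is $2$-doubled and contains $a_1$, so $c_1=c_2$. These equations force $x_1=x_2=c_1=c_2=0$.

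\emph{(d) $q\ge3$.} We first show that $r$ vanishes on split sets, if there are any. By (N1) and \eqref{eq:bal}, $r_P(A)=0$ for each $p$-set $P\subseteq A$ containing at least two of $a_1,\dots,a_q$. If $p=2$, then $x_\ell+x_m=0$ for all $\ell\ne m$, and hence all $x_\ell$ are zero. If $p\ge3$, let $P$ consist of $a_\ell$, two other paired players, and $p-3$ members of $Z$. Exchanging $a_\ell$ for a further member of $A\cap Z$ shows that $x_\ell=z$. In both situations the zero-sum condition gives $r(A)=0$.

It remains to treat $c_\ell$, for which we apply \eqref{eq:bal} to $S=A_\ell$.
\begin{itemize}
\item If $p\ge3$, choose $P\subseteq A_\ell-b_\ell$ containing $a_\ell$ and two more of $a_1,\dots,a_q$. Then $A_\ell^P$ contains two pairs, so $c_\ell=0$.
\item If $p=2$ and $q\le n-2$, choose $P=\{a_\ell,i\}$ with $i\in A_\ell\cap Z$. Then $A_\ell^P$ is split, so $c_\ell=0$.
\item If $p=2$ and $q=n-1$, choose $P=\{a_\ell,a_m\}$ with $m\ne\ell$. Then $A_\ell^P$ consists of $a_\ell$, pair $m$, and the $b$-members of the other $n-3$ pairs. As $n$ is even, $c_\ell=(-1)^{n-3}c_m=-c_m$. This holds for all $\ell\ne m$, and $q\ge3$, so every $c_\ell$ is zero.
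\end{itemize}
Thus $r=0$, a contradiction.

\medskip
\textbf{Necessity.} Let $k<\tau(n,D)$, so that $k\le n-1$.

Suppose first that $k\le n-2$. Distances larger than $k$ do not occur in $W$. By \eqref{eq:tau}, any $d\in D$ with $d\le k$ satisfies either $d=1$, or $d=k=n-2$ with $n$ odd. Since $2(k+1)\le|W|$, we can choose $k+1$ disjoint pairs and define
\begin{equation}\label{eq:g}
g(R)=\prod_{\ell=1}^{k+1}\bigl(\mathbf 1_R(a_\ell)-\mathbf 1_R(b_\ell)\bigr),\qquad r_i(S)=g(S-i).
\end{equation}
The table $r$ is nonzero, because $g=1$ on the $(n-1)$-set $W\setminus\{b_1,\dots,b_{k+1}\}$. An $n$-set $S$ omits only $k$ players, so it contains some pair $\ell$. Then $r_i(S)=0$ for $i$ outside that pair, and $r_{a_\ell}(S)=-r_{b_\ell}(S)$. Hence $r$ is zero-sum. It is $1$-balanced, since $r_P(P+i)=-g(P)$ for every $(n-1)$-set $P$ and every $i\notin P$.

If $k=n-2$ and $n$ is odd, then $g(W\setminus R)=(-1)^{n-1}g(R)=g(R)$. Let $S,T$ be at distance $n-2$, with $S\cap T=\{i,j\}$. The complement of $S-i$ is $T-j$, and that of $S-j$ is $T-i$. Therefore $r_i(S)+r_j(S)=r_j(T)+r_i(T)$, and $r$ is also $(n-2)$-balanced.

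Suppose now that $k=n-1$. By \eqref{eq:tau}, $n\ge3$ and $D=\{n-1\}$. The balance conditions are $r_i(S)=r_i(S^{\{i\}})$, and they identify the entries of a table in disjoint pairs. This leaves $\frac n2\binom{2n-1}{n}$ free entries. There are only $\binom{2n-1}{n}$ zero-sum equations, so a nonzero solution exists.
\end{proof}

We can now prove the main result. Embedding a game in a larger one with tied subgames is the device used in \cite{SK}. Here we tie all $n$-player subgames at once, and we do so without leaving the domain.

\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1]^U$, and let $\mathcal C$ be one of $\G$, $\G^s_+$, $\G^c_+$.
\begin{enumerate}
\item[(i)] If $|U|\ge n+\tau(n,D)$, then an efficient value on $\mathcal C$ satisfies {\bf $\alpha$-SI}$(n,D)$ if and only if it equals $CIS^\alpha$ on all $n$-player games in $\mathcal C$.
\item[(ii)] If $|U|<n+\tau(n,D)$, then some efficient value on $\mathcal C$ satisfies {\bf $\alpha$-SI}$(n,D)$ and differs from $CIS^\alpha$ on an $n$-player game. It can be chosen to satisfy the inequalities of {\bf $\alpha$-SSOP} for all $n$-sets whose distance lies in $D$, and for all coalitions of other sizes.
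\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Existence.} The value $CIS^\alpha$ is efficient, and it satisfies {\bf $\alpha$-SI}$(n,D)$ by \eqref{eq:diff}. The axiom involves only payoffs in $n$-player games, so the ``if'' part of (i) follows.

\medskip
\textbf{Uniqueness.} Let $\psi$ satisfy {\bf E} and {\bf $\alpha$-SI}$(n,D)$, and let $(N,v)\in\mathcal C$ have $n$ players. Choose $W$ with $N\subseteq W\subseteq U$ and $|W|=n+\tau(n,D)$. For $S\subseteq W$ define
\[
w(S)=v(S\cap N)+e(S),\qquad
e(S)=\begin{cases}
0&\text{if }|S|<n,\\
v^\alpha(N)-v^\alpha(S\cap N)&\text{if }|S|=n,\\
2^{|S|-n}M&\text{if }|S|>n,
\end{cases}
\]
where $M$ is the maximum of $e$ over the $n$-sets. Since $e(N)=0$, we have $w|_N=v$. Since $n\ge2$, the function $e$ vanishes on singletons. Hence $w^\alpha(S)=v^\alpha(N)$ for every $n$-set $S\subseteq W$.

We check that $w\in\mathcal C$. If $v$ is nonnegative and superadditive, then
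\[
v(N)-v(S\cap N)\ge\sum_{j\in N\setminus S}v(\{j\})\ge\sum_{j\in N\setminus S}\alpha_jv(\{j\}),
\]
so $e\ge0$. For distinct $i,j\notin S$ we then have $e(S+i)+e(S+j)\le e(S+i+j)$. Indeed, the left side is zero if $|S|+1<n$, and otherwise it is at most $2^{|S|+2-n}M$. Together with $e(S)\ge0$, these inequalities show that $e$ is convex, and therefore superadditive. The game $S\mapsto v(S\cap N)$ inherits nonnegativity, superadditivity and convexity from $v$. Thus $w\in\mathcal C$ for each of the three classes.

The table $r_i(S)=\psi_i(S,w)-CIS^\alpha_i(S,w)$ is zero-sum by {\bf E}. It is $d$-balanced for all $d\in D$, because both values satisfy {\bf $\alpha$-SI}$(n,D)$ and all $n$-sets are tied. Proposition~\ref{prop:table} gives $r=0$. In particular, $\psi(N,v)=CIS^\alpha(N,v)$.

\medskip
\textbf{Sharpness.} If $|U|<n+\tau(n,D)$, Proposition~\ref{prop:table} provides a nonzero zero-sum table $r$ on $U$ that is $d$-balanced for all $d\in D$. Put $\psi(N,v)=CIS^\alpha(N,v)+r(N)$ when $|N|=n$, and $\psi=CIS^\alpha$ otherwise. This value is efficient. In each comparison named in (ii), the difference $\psi_P(S,v)-\psi_P(T,v)$ is the same as for $CIS^\alpha$. So (ii) follows from \eqref{eq:diff}.
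\end{proof}

\begin{corollary}\label{cor:main}
The following statements hold on each of $\G$, $\G^s_+$ and $\G^c_+$.
\begin{enumerate}
\item[(i)] Let $U$ be infinite, and choose any $d_n\in\{1,\dots,n-1\}$ for each $n\ge2$. Then $CIS^\alpha$ is the only value satisfying {\bf E} and {\bf $\alpha$-SI}$(n,\{d_n\})$ for all $n\ge2$.
\item[(ii)] For $n\ge3$, {\bf E} and {\bf $\alpha$-SSOP} determine the value on $n$-player games if and only if $|U|\ge n+2$. For $n=2$, they do so if and only if $|U|\ge3$.
\end{enumerate}
\end{corollary}

\begin{proof}
Efficiency settles one-player games, so (i) follows from Theorem~\ref{thm:main}(i). For (ii), take $D=\{1,\dots,n-1\}$. We have $\tau(2,1)=1$, $\tau(3,1)=2$, and $\tau(n,2)=2$ for $n\ge4$. Moreover, $\tau(n,d)\ge2$ for all $d$ when $n\ge3$.
\end{proof}

\begin{remark}
Part (i) implies Theorem 3.4 of \cite{SK}. The proof given there uses the distances $1$ and $n-1$. Since $\tau(n,\{1,n-1\})=\tau(n,1)=n-1$, its $n-1$ outsiders are unavoidable with those distances, although the second distance can be dropped. The saving in part (ii) comes from two-player replacements.
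\end{remark}

\subsection{Characterizations of the ENSC and Shapley Values by Sum Indifference}

Proposition~\ref{prop:table} does not refer to any particular value. To apply it elsewhere, we only need an extension in which all $n$-sets are tied in the relevant sense.

\begin{theorem}\label{thm:other}
Let $|U|\ge n+\tau(n,D)$, and let $\psi$ be an efficient value on $\G$.
\begin{enumerate}
\item[(i)] $\psi$ satisfies {\bf SISC}$(n,D)$ if and only if $\psi=ENSC$ on all $n$-player games.
\item[(ii)] $\psi$ satisfies {\bf SID}$(n,D)$ if and only if $\psi=Sh$ on all $n$-player games.
\end{enumerate}
Both characterizations fail if $|U|<n+\tau(n,D)$.
\end{theorem}

\begin{proof}
\textbf{Existence.} Under the premise of either axiom, the corresponding value gives each member of $P$ the same payoff in $S$ and in $T$.

\medskip
\textbf{Uniqueness.} Fix an $n$-player game $(N,v)$ and a set $W\supseteq N$ of $n+\tau(n,D)$ players. It suffices to extend $v$ to a game $w$ on $W$ in which any two $n$-sets satisfy the equalities in the premise of the axiom. The difference between $\psi$ and the value in question is then a zero-sum table that is $d$-balanced for all $d\in D$, and it vanishes by Proposition~\ref{prop:table}.

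For (i), let $y$ equal $ENSC(N,v)$ on $N$ and zero on $W\setminus N$, and let $c=NSC(N,v)/n$. Define
\[
w(R)=\begin{cases}y(R)&\text{if }|R|=n,\\ y(R)+c&\text{if }|R|=n-1,\\ v(R\cap N)&\text{otherwise}.\end{cases}
\]
This extends $v$, since $v(N)=y(N)$ and $v(N-i)=v(N)-(y_i-c)=y(N-i)+c$. Every $n$-set $S$ has $SC_i(S,w)=y_i-c$ for all $i\in S$, and $NSC(S,w)=nc$.

For (ii), we use the potential of Hart and Mas-Colell \cite{HM}, namely $\Pi_v(S)=\sum_{\emptyset\ne R\subseteq S}\Delta_v(R)/|R|$. It satisfies $Sh_i(S,v)=\Pi_v(S)-\Pi_v(S-i)$. By M\"obius inversion, every set function vanishing at $\emptyset$ is the potential of exactly one game, and this correspondence commutes with restriction. Let $y$ equal $Sh(N,v)$ on $N$ and zero elsewhere, and let $c=\Pi_v(N)-y(N)$. Define $w$ by
\[
\Pi_w(R)=\begin{cases}y(R)+c&\text{if }|R|\in\{n-1,n\},\\ \Pi_v(R\cap N)&\text{otherwise}.\end{cases}
\]
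We have $\Pi_v(N)=y(N)+c$ and $\Pi_v(N-i)=\Pi_v(N)-y_i=y(N-i)+c$, so $w|_N=v$. Also $Sh_i(S,w)=y_i$ for every $n$-set $S$ and every $i\in S$, as required.

\medskip
\textbf{Sharpness.} Add a nonzero table from Proposition~\ref{prop:table} to $ENSC$ or $Sh$, as in the proof of Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{remark}
Shan and Kang phrase their suggestion in terms of two axioms of \cite{LNN}. Our account of \cite{LNN} relies on \cite{SK}, which does not state those two axioms. We therefore claim no formal implication between them and {\bf SISC} or {\bf SID}.
\end{remark}

\subsection{Characterization without Prescribed Weights}\label{sec:free}

This section needs a counterpart of Proposition~\ref{prop:table} for tables that need not be zero-sum.

\begin{proposition}\label{prop:flat}
Let $n\ge3$ and $|W|=n+2$. If a table $r$ on $W$ is $1$-balanced and $2$-balanced, then there is $y\in\R^W$ such that $r_i(S)=y_i$ for all $S$ and all $i\in S$.
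\end{proposition}

\begin{proof}
Let $y_i$ be the average of $r_i(S)$ over the $n$-sets containing $i$. Subtracting $y_i$ from each $r_i(S)$ preserves balance. It is therefore enough to show that the space $L$ of $1$- and $2$-balanced tables with $\sum_{S\ni i}r_i(S)=0$ for all $i$ is zero. Suppose not, and take a nonzero normal $r\in L$.

If $q=0$, all entries equal $z$, and so $z=0$.

Let $q=1$. Comparing $A$ with $A^P$ for an $(n-2)$-set $P\subseteq A\cap Z$ gives $(n-2)z=-(n-2)z$, so $z=0$. Comparing $A_1$ with $A_1^P$, where $P$ consists of $a_1$ and $n-3$ members of $Z$, gives $c_1=x_1$. Thus $a_1$ gets $x_1$ in every $n$-set containing $a_1$. By the definition of $L$, $x_1=0$, and so $r=0$.

Let $q=2$, so that $A=Z\cup\{a_1,a_2\}$. Pick $i\in Z$, and compare $A$ in turn with
\[
A-a_1+b_2,\qquad A-a_2+b_1,\qquad A-i+b_1,\qquad A-i-a_2+b_1+b_2.
\]
By (N1)--(N3), the four balance equations are
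\begin{align*}
x_2+(n-2)z&=0, & x_1+(n-2)z&=0,\\
x_1+x_2+(n-3)z&=c_1, & x_1+(n-3)z&=-c_1.
\end{align*}
Adding the last two and substituting the first two yields $-nz=0$. Hence $r$ vanishes on split sets.

If $q\ge3$, there are no split sets. So for every $q\ge2$, (N1) and (N3) show that $r$ is zero-sum. Since $\tau(n,\{1,2\})=2$, Proposition~\ref{prop:table} gives $r=0$. Every case contradicts $r\neq0$.
\end{proof}

\begin{theorem}\label{thm:free}
Let $n\ge3$ and $|U|\ge n+2$, and let $\psi$ be a value on $\G$ satisfying {\bf E} and {\bf ESI}. Then $\psi$ satisfies {\bf NC}$(n)$ if and only if there are functions $f_i:\R\to\R$, $i\in U$, such that
\begin{equation}\label{eq:f}
\psi_i(N,v)=f_i(v(\{i\}))+\frac1{|N|}\Bigl(v(N)-\sum_{j\in N}f_j(v(\{j\}))\Bigr)
\end{equation}
for all $n$-player games. The characterization fails if $|U|\in\{n,n+1\}$.
\end{theorem}

\begin{proof}
\textbf{Existence.} Under \eqref{eq:f}, the relation $S\succ T$ between $n$-sets implies that the expression in large parentheses is greater for $S$ than for $T$. This excludes cycles.

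\medskip
\textbf{Representation.} Suppose that $\psi$ satisfies {\bf NC}$(n)$.

\emph{Step 1: a triangle identity.} For intersecting coalitions of a game $w$, put
\[
\delta(S,T)=\frac{\psi_{S\cap T}(S,w)-\psi_{S\cap T}(T,w)}{|S\cap T|}=-\delta(T,S).
\]
Let $S,T,R$ intersect pairwise, with none contained in another, and suppose that they form no cycle in any game. We claim that
\begin{equation}\label{eq:tri}
\delta(S,T)+\delta(T,R)+\delta(R,S)=0.
\end{equation}
Otherwise, reversing the order if necessary, the sum is some $\gamma>0$. Add $|X|\,t_X$ to $w(X)$ for each $X\in\{S,T,R\}$. In each of the three subgames only the worth of the grand coalition changes. By {\bf ESI}, the three terms change by $t_S-t_T$, $t_T-t_R$ and $t_R-t_S$. A suitable choice of $t_S,t_T,t_R$ makes each term equal to $\gamma/3$, which produces a cycle.

\emph{Step 2: replacing a third player.} Let $(W,w)$ have $n+2$ players. Any two $n$-subsets of $W$ intersect, so \eqref{eq:tri} holds for any three of them; it is trivial when two coincide. Fix an $n$-set $S_0\subseteq W$ and put $t_S=\delta(S_0,S)$. Then $\delta(S,T)+t_S-t_T=0$ for all $S,T$. In other words, the table $\psi_i(S,w)+t_S$ is $1$- and $2$-balanced. By Proposition~\ref{prop:flat}, the difference $\psi_i(S,w)-\psi_j(S,w)$ is the same for all $n$-sets $S\subseteq W$ containing $i$ and $j$.

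Now consider two $n$-player games whose player sets are at distance one, and which agree on all coalitions of common players. Both are subgames of one game with $n+2$ players. Hence $\psi_i-\psi_j$ is the same in the two games, for any common players $i,j$.

\emph{Step 3: payoff differences.} Fix an $n$-player game $(N,v)$ and distinct $i,j\in N$. Replace a third player $\ell$ by an outsider who is a null player, that is, one who adds nothing to any coalition. Then replace that outsider by $\ell$, now also as a null player. By Step 2, $\psi_i-\psi_j$ does not change. Repeating this for all third players turns $v$ into $R\mapsto v(R\cap\{i,j\})$. The null players can then be exchanged, one at a time, for any others. So $\psi_i-\psi_j$ is a function $F_{ij}$ of the three worths $v(\{i\})$, $v(\{j\})$, $v(\{i,j\})$, and it does not depend on $N$.

Any three players belong to some $n$-set, so $F_{ij}+F_{j\ell}+F_{\ell i}=0$ for all choices of the worths involved. The worth $v(\{i,j\})$ occurs only in the first term, which therefore cannot depend on it. Thus, for distinct $i,j,\ell$ and all $s,t,u\in\R$,
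\begin{equation}\label{eq:coc}
F_{ij}(s,t)=-F_{ji}(t,s),\qquad F_{ij}(s,t)+F_{j\ell}(t,u)+F_{\ell i}(u,s)=0.
\end{equation}

\emph{Step 4: solving \eqref{eq:coc}.} Fix $o\in U$, and put $f_i(s)=F_{io}(s,0)$ for $i\ne o$. Then
\begin{equation}\label{eq:Ff}
F_{ij}(s,t)=f_i(s)-f_j(t)
\end{equation}
for distinct $i,j\ne o$. For such $i,j$, \eqref{eq:coc} also gives $F_{oi}(s,t)+f_i(t)=F_{oj}(s,u)+f_j(u)$. This common number depends only on $s$, and we call it $f_o(s)$. Now \eqref{eq:Ff} holds for all distinct $i,j$. Together with {\bf E}, it gives \eqref{eq:f}.

\medskip
\textbf{Sharpness.} The ENSC value satisfies {\bf E} and {\bf ESI}. It is not of the form \eqref{eq:f}, because it depends on the worths of coalitions of size $n-1\ge2$. If $|U|\le n+1$, distinct $n$-sets $S,T$ share a set $P$ of $n-1$ players, and
\[
ENSC_P(S,v)=v(P)-NSC(S,v)/n.
\]
So $S\succ T$ implies $NSC(S,v)<NSC(T,v)$, and {\bf NC}$(n)$ holds.
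\end{proof}

The functions in \eqref{eq:f} may vary with $n$. Excluding cycles among coalitions of different sizes supplies the link between sizes in our last result.

\begin{theorem}\label{thm:family}
Let $U$ be infinite. A value $\psi$ on $\G$ satisfies {\bf E}, {\bf ESI}, {\bf H}, {\bf SPB} and {\bf NC} if and only if $\psi=CIS^\alpha$ for some $\alpha\in[0,1]^U$.
\end{theorem}

\begin{proof}
\textbf{Existence.} The axioms {\bf E}, {\bf ESI} and {\bf H} follow from \eqref{eq:cis}, and {\bf NC} follows from \eqref{eq:diff}. For arbitrary real weights and distinct $i,j\in N$,
\begin{equation}\label{eq:spb}
CIS^\alpha_j(N,u_i)=\frac{1-\alpha_i}{|N|},\qquad CIS^\alpha_i(N,u_i)-CIS^\alpha_j(N,u_i)=\alpha_i.
\end{equation}
Thus {\bf SPB} holds exactly when all weights lie in $[0,1]$.

\medskip
\textbf{Uniqueness.} Theorem~\ref{thm:free} gives \eqref{eq:f} for each $n\ge3$. For $n=2$, {\bf ESI} shows that $\psi_i-\psi_j$ is a function $F_{ij}$ of the two stand-alone worths. Identity \eqref{eq:tri} for $\{i,j\},\{j,\ell\},\{\ell,i\}$ then gives \eqref{eq:coc}, and Step 4 yields \eqref{eq:f} in this case too.

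Fix $n\ge2$. By {\bf H}, all payoffs in a zero game vanish, so the numbers $f_i(0)$ are equal. Subtracting a common constant from all $f_i$ leaves \eqref{eq:f} unchanged, so we may assume $f_i(0)=0$. Then {\bf H} gives $f_i(s)=F_{ij}(s,0)=sF_{ij}(1,0)=sf_i(1)$. Hence $\psi$ has the form \eqref{eq:cis} on $n$-player games, with weights $\alpha^{(n)}_i=f_i(1)$. These lie in $[0,1]$ by {\bf SPB} and \eqref{eq:spb}.

It remains to show that $\alpha^{(n)}=\alpha^{(2)}$. Given $i$, choose $S=\{i,j\}$, a third player $\ell$, and $n$-sets $T,R$ with
\[
S\cap T=\{i\},\qquad T\cap R=\{\ell\},\qquad R\cap S=\{j\}.
\]
Apply \eqref{eq:tri} to the game $w=u_i$ on $S\cup T\cup R$. It gives
\[
0=\bigl[\psi_i(S,w)-\psi_j(S,w)\bigr]-\bigl[\psi_i(T,w)-\psi_\ell(T,w)\bigr]+\bigl[\psi_j(R,w)-\psi_\ell(R,w)\bigr]=\alpha^{(2)}_i-\alpha^{(n)}_i.
\]
One-player games are settled by {\bf E}, so $\psi=CIS^{\alpha}$ with $\alpha=\alpha^{(2)}$.
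\end{proof}

None of the five axioms in Theorem~\ref{thm:family} can be omitted. Each value below violates only the axiom named.
\begin{enumerate}
\item {\bf E}: $\psi_i(N,v)=v(N)/|N|+\sum_{j\in N}v(\{j\})$.
\item {\bf ESI}: $\psi_i(N,v)=v(\{i\})+\frac{\omega_i}{\omega(N)}\bigl(v(N)-\sum_{j\in N}v(\{j\})\bigr)$, where the $\omega_i$ are positive and not all equal.
\item {\bf H}: the value \eqref{eq:f} with $f_i(s)=s^2$ for all players and all sizes.
\item {\bf SPB}: the value \eqref{eq:cis} with all $\alpha_i=2$.
\item {\bf NC}: the ENSC value.
\end{enumerate}
The first four satisfy {\bf NC} for the same reason. Within a given game, each player's payoff is a strictly increasing function of one number attached to the coalition, and that number is common to all its members.

\section{Concluding remarks}\label{sec:concl}

Efficiency and $\alpha$-sum indifference at the distances in $D$ determine the weighted CIS value on $n$-player games exactly when $\tau(n,D)$ outsiders are available. This threshold is the same for all weights and for the three domains considered. On the class of all games, it also governs the corresponding axioms for the ENSC and Shapley values. In an infinite universe, the weights need not be prescribed at all, since they can be derived from the five axioms of Theorem~\ref{thm:family}.

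Two questions are left open. The extensions used for the ENSC and Shapley values need not preserve superadditivity or convexity, and we do not know the thresholds for those values on the restricted domains. Also, {\bf ESI} enters Theorem~\ref{thm:free} through identity \eqref{eq:tri}. The second example above shows that further values appear without it, and it would be interesting to describe all of them.

\end{document}
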